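# Sharp Thresholds for the Convergence of Gauss–Newton Iterates in Discrete Nonlinear $\ell_p$-Approximation

Claude

*Autonomous unpublished manuscript*

The Gauss–Newton (Osborne–Watson) method is studied for discrete $\ell_p$-problems with an analytic parametrization of full rank and a tame (for example, semialgebraic) closed convex feasible set. If the step is given by the Armijo rule or by the first line minimum, bounded iterates converge for all such problems if and only if $1<p\le4$. With global minimization over the unit step interval they do so if and only if $1<p\le3$; here the counterexamples for $3<p\le4$ use infinitely many linear constraints. For $p=1,\infty$, finitely many linear constraints and Armijo steps, a suitably vanishing bound on the directions restores the convergence of bounded iterates, even without the rank condition.

## 1. Introduction

**Definition 1.1.** An algorithm is called *iterate convergent* on a class of problems if every bounded infinite sequence which it generates for a problem of the class has a limit.

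Osborne and Watson [14–16] carried the Gauss–Newton method over from least squares to the Chebyshev norm, the $\ell_1$-norm and further norms. One linearizes the error inside the norm, solves the resulting linear approximation problem, and searches along the direction obtained. Reemtsen [18] analyzed this scheme for arbitrary norms and infinitely many linear constraints. He showed in particular that, if the iterates stay in a compact set and the Jacobian has full rank, then every accumulation point is stationary. This leaves open whether the method arrives at one approximation or keeps moving among many. We answer this question for the problem

$$\text{minimize } z(a)=\|r(a)\|_p \text{ over } a\in E,\qquad r(a)=f-F(a). \tag{1.1}$$

Here $1\le p\le\infty$, $f\in\mathbb R^m$, the map $F$ is analytic on an open set $A\subseteq\mathbb R^n$, and $E\subseteq A$ is closed, convex and tame in the sense of Section 2.

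For analytic data, many descent methods are known to be iterate convergent. The results on Gauss–Newton and related methods [5, 13, 17], however, require a strongly convex term in the subproblem. The original method has no such term, and its behavior turns out to depend on $p$ and on the step rule. On the class of problems (1.1) with full rank we obtain the following classification.

| Step rule | Iterate convergent if and only if |
|---|---|
| Armijo rule | $1<p\le4$ |
| First minimum on $[0,1]$ | $1<p\le4$ |
| Global minimum on $[0,1]$, as in [18] | $1<p\le3$ |

Thus smoothness and strict convexity of the norm are not sufficient. Moreover, for $3<p\le4$ a more thorough line search can destroy convergence.

Section 2 contains a summability theorem which does not depend on the norm. The algorithms and the main results are stated in Section 3 and compared with earlier work in Section 4. The facts quoted from the literature are listed in Appendix 1, and all proofs are given in Appendix 2.

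## 2. A General Convergence Theorem

**Definition 2.1.** A set or function is *tame* if it is definable in the real field expanded by the restricted analytic functions and the powers $t^\kappa$, $t>0$, $\kappa\in\mathbb R$ (see [9, 12]).

Semialgebraic sets and all $\ell_p$-norms are tame, and so is the restriction of an analytic map to a compact tame set. Another example is the solution set of a family of linear inequalities whose coefficients depend analytically on an index in a compact interval. The following is assumed throughout.

**Assumption A.1.** *The map $r:A\to\mathbb R^m$ is real analytic. The set $E\subseteq A$ is nonempty, closed in $\mathbb R^n$, convex and tame.*

For a tame convex function $N:\mathbb R^m\to[0,\infty)$ put

$$\Phi(a)=N(r(a)),\qquad \delta(a)=\Phi(a)-\inf_{a+h\in E}N(r(a)+r'(a)h). \tag{2.1}$$

**Theorem 2.1.** *Let $(a_k)$ be a bounded sequence in $E$. Suppose that, with numbers $\lambda_k\ge0$ and $c>0$,*

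$$\Phi(a_k)-\Phi(a_{k+1})\ge c\,\lambda_k\,\delta(a_k)\qquad\text{for all }k. \tag{2.2}$$

*Then $\sum_k\lambda_k\sqrt{\delta(a_k)}<\infty$.*

*Remark 2.1.* To apply the theorem one must know that the step rule implies (2.2), and that the series controls the motion of the iterates. The first requirement produces the threshold 3, the second the threshold 4.

## 3. The Algorithms and Their Convergence

The Euclidean norm is denoted by $|\cdot|$, and $\|\cdot\|$ is any fixed norm on $\mathbb R^n$. The letters $c,C$ stand for positive constants which may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. For $a\in E$ and $0\le l\le\infty$ let

$$\Delta(a,l)=z(a)-\inf\{\|r(a)+r'(a)h\|_p \mid a+h\in E,\ \|h\|\le l\}. \tag{3.1}$$

This is a concave nondecreasing function of $l$ which vanishes at $l=0$. A point $a$ is *stationary* if $\Delta(a,\infty)=0$.

The algorithm stops if $a_k$ is stationary. Otherwise it takes a radius $l_k>0$ and a minimizer $d_k$ in (3.1), and sets $a_{k+1}=a_k+\lambda_kd_k$. Write $\Delta_k=\Delta(a_k,l_k)$ and $\varphi_k(\lambda)=z(a_k+\lambda d_k)$, and fix $\sigma,\beta\in(0,1)$. We consider three step rules.

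- **(S1)** $\lambda_k$ is the largest of $1,\beta,\beta^2,\dots$ with $\varphi_k(0)-\varphi_k(\lambda)\ge\sigma\lambda\Delta_k$.
- **(S2)** $\lambda_k$ is the largest $\lambda\le1$ such that $\varphi_k$ is nonincreasing on $[0,\lambda]$.
- **(S3)** $\lambda_k$ minimizes $\varphi_k$ on $[0,1]$.

By the *Gauss–Newton method* we mean the choice $l_k=\infty$. For this method we use

**Assumption A.2.** *$\operatorname{rank}r'(a)=n$ for all $a\in A$.*

Under A.2 the directions exist. They are bounded whenever $(a_k)$ is, because $\|r'(a_k)d_k\|_p\le2z(a_k)$. With (S3) this is the algorithm of [18, Corollary 3.2].

The first lemma is of a familiar kind.

**Lemma 3.1.** *If $(a_k)$ and $(d_k)$ are bounded, each of the three rules gives $z(a_k)-z(a_{k+1})\ge c\Delta_k^2$. Hence $\Delta_k\to0$. If $\Delta(a_k,1)\to0$, all accumulation points are stationary.*

For $1<p<\infty$ we henceforth take $N(u)=\|u\|_p^p/p$ in (2.1), and we put

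$$B(u,v)=\sum_i(|u_i|+|v_i|)^{p-2}(u_i-v_i)^2,$$

omitting terms with $u_i=v_i=0$.

**Lemma 3.2.** *Let $1<p<\infty$, let A.2 hold, and let $(a_k)$ be a bounded Gauss–Newton sequence. Then*

$$B\big(r(a_k),\,r(a_k)+r'(a_k)d_k\big)\le C\delta(a_k),\qquad |d_k|^{\max(2,p)}\le C\delta(a_k).$$

**Lemma 3.3.** *Under the assumptions of Lemma 3.2, condition (2.2) holds for (S1), for (S2) if $p\le4$, and for (S3) if $p\le3$.*

These lemmas lead to the positive half of the classification.

**Theorem 3.1.** *Let A.1 and A.2 hold. Let either $1<p\le4$ and the rule be (S1) or (S2), or $1<p\le3$ and the rule be (S3). Then every bounded infinite Gauss–Newton sequence converges to a stationary point.*

The stationary points need not be isolated, and components of the error may vanish at them. The next theorem shows that the ranges of $p$ cannot be enlarged.

**Theorem 3.2.** *In each of the following cases there is a problem satisfying A.1 and A.2, with $A=\mathbb R^n$, and a bounded Gauss–Newton sequence for which neither $(a_k)$ nor $(F(a_k))$ converges. All directions and step lengths are uniquely determined, and $\lambda_k=1$ for all $k$.*

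(a) *$p=1$ or $p=\infty$, with any of the three rules. Here $E=\mathbb R^2$, and $F$ is a cubic polynomial map.*

(b) *$4<p<\infty$, with any of the three rules. Here $E=\mathbb R^4$, and the accumulation points fill a circle.*

(c) *$3<p<\infty$, with (S3). Here $F$ is a cubic polynomial map, and $E$ is compact. For rational $p$ the set $E$ is semialgebraic.*

*In (a) and (b) this happens for a nonempty open set of starting points, and all accumulation points are best approximations.*

**Corollary 3.1.** *On the class of problems satisfying A.1 and A.2, the Gauss–Newton method with (S1) or (S2) is iterate convergent if and only if $1<p\le4$. With (S3) it is iterate convergent if and only if $1<p\le3$.*

In [18] the radius may be any continuous function of $a$ which is positive at nonstationary points. Its size does not affect the stationarity of accumulation points. For the polyhedral norms it does affect the convergence of the iterates.

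**Theorem 3.3.** *Let $p=1$ or $p=\infty$, let A.1 hold, and let $E$ be a polyhedron. For arbitrary $L_0,\gamma>0$, use (S1) with $l_k=L_0\,\Delta(a_k,1)^\gamma$. Then every bounded infinite sequence satisfies $\sum|a_{k+1}-a_k|<\infty$ and converges to a stationary point. Assumption A.2 is not needed.*

For $\gamma=0$ the statement is false, since a scaling of the parameters makes all directions in Theorem 3.2(a) shorter than $L_0$.

*Remark 3.1.* There is also a remedy for $4<p<\infty$. Add the term $\sigma\lambda^2|d_k|^2$ to the right side of the test in (S1). Lemmas 3.1–3.3 remain valid with other constants, and now $\sum|a_{k+1}-a_k|^2<\infty$. By (6.2) below, the proof of Theorem 3.1 then applies for all $1<p<\infty$.

## 4. General Discussion

The stationarity of accumulation points was established, for various norms and step controls, by Osborne and Watson [16], Madsen [11], Schaback [19] and Reemtsen [18], among others. Convergence of the whole sequence is classical near a strongly unique solution (Cromme [8]). Burke and Ferris [6] proved it under sharpness and regularity conditions. These are hypotheses on the solution, whereas A.1 and A.2 concern only the data.

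The passage from a Łojasiewicz inequality to a convergent series is standard; see Absil, Mahony and Andrews [1] and Attouch, Bolte and Svaiter [2]. In the proof of Theorem 2.1 we combine it with an observation of Drusvyatskiy, Ioffe and Lewis [10]: a small predicted decrease yields a nearby point with a small subgradient.

Pauwels [17], building on Bolte and Pauwels [5], proved iterate convergence for tame composite problems when a quadratic proximal term is added to the subproblem. Mukkamala, Fadili and Ochs [13] admit Bregman terms which are strongly convex on compact sets. For $1<p\le2$ the function $N$ supplies this strong convexity itself, so that part of Theorem 3.1 is close to known results.

For $p>2$ strong convexity can be lost when components of the error vanish. We therefore estimate the length of the error sequence after applying the Mazur map $u_i\mapsto|u_i|^{p/2}\operatorname{sgn}u_i$. Coordinatewise changes of variables also occur in the recent analysis of Bregman methods by Chen, Fan and So [7]. In our setting the curvature of $F$ contributes an additional error of order $|d_k|^2$. Lemma 3.2 bounds it by $C\delta(a_k)^{2/p}$, which is enough for Theorem 2.1 when $p\le4$. Example (b) shows that for larger $p$ this error can add up to an infinite rotation. We know of no earlier occurrence of either threshold for this method.

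The closest negative result is that of Bolte, Combettes and Pauwels [3] for the Frank–Wolfe method. Their objectives are convex functions of finite smoothness, obtained by interpolating infinitely many prescribed level sets. The data in Theorem 3.2 are analytic or polynomial.

Our results concern discrete problems, and boundedness of the iterates is assumed, as in [18]. Example (c) uses infinitely many linear constraints, which the setting of [18] permits. We do not decide whether (S3) is iterate convergent for $3<p\le4$ on the smaller class of problems with finitely many constraints or none.

## Appendix 1

The structure in Definition 2.1 is o-minimal and polynomially bounded [12]. We use the following consequences; see [9].

**Theorem 5.1.** (i) *Tameness is preserved by Boolean operations, products, projections, compositions and infima over tame families.*

(ii) *A tame family of nonempty sets has a tame selection.*

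(iii) *A tame function $\psi:(0,\epsilon)\to\mathbb R$ is $C^1$ near $0$. Either it vanishes near $0$, or there are $b\ne0$ and $\kappa\in\mathbb R$ with $\psi(t)\sim bt^\kappa$ and $t\psi'(t)/\psi(t)\to\kappa$ as $t\to0$.*

The next statement is the nonsmooth Kurdyka–Łojasiewicz inequality [4, Theorem 11], with (iii) applied to its desingularizing function.

**Theorem 5.2.** *Let $g$ be tame and continuous on a compact tame set $K$, and let $g=+\infty$ outside $K$. There are $c,\epsilon>0$ and $\theta\in[\frac12,1)$ such that $|y|\ge c\,g(b)^\theta$ whenever $0<g(b)<\epsilon$ and $y$ is a Fréchet subgradient of $g$ at $b$.*

Finally, for $1<p<\infty$ we need the well-known estimate

$$N(u)-N(v)-N'(v)(u-v)\asymp B(u,v), \tag{5.1}$$

whose constants depend only on $p$. It follows coordinatewise from Taylor's formula with integral remainder and homogeneity.

## Appendix 2

When a bounded sequence is given, $K$ denotes the intersection of $E$ with a closed ball containing all points and search segments under consideration.

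**Proof of Theorem 2.1.** Choose $L>0$ with

$$|\Phi(b)-N(r(a)+r'(a)(b-a))|\le L|b-a|^2\qquad(a,b\in K).$$

Let $\Phi^*=\lim\Phi(a_k)$ and $V_k=\Phi(a_k)-\Phi^*$. We may assume that all $V_k>0$, since otherwise the series terminates. Take $\theta$ from Theorem 5.2 for $\Phi-\Phi^*$ on $K$. We claim that $\sqrt{\delta(a_k)}\ge cV_k^\theta$ for large $k$.

This is clear if $\delta(a_k)\ge V_k/4$. Otherwise let $b$ minimize $\Phi+2L|\cdot-a_k|^2$ on $K$. Then

$$\Phi(a_k)-2L|b-a_k|^2\ge\Phi(b)\ge\Phi(a_k)-\delta(a_k)-L|b-a_k|^2.$$

Hence $L|b-a_k|^2\le\delta(a_k)$ and $V_k/2\le\Phi(b)-\Phi^*\le V_k$. The vector $4L(a_k-b)$ is a Fréchet subgradient at $b$, so Theorem 5.2 gives the claim.

By (2.2) and the concavity of $t^{1-\theta}$,

$$\lambda_k\sqrt{\delta(a_k)}\le C(V_k-V_{k+1})V_k^{-\theta}\le C\big(V_k^{1-\theta}-V_{k+1}^{1-\theta}\big),$$

and the right side is summable. ∎

**Proof of Lemma 3.1.** Put $b=a_k+\lambda d_k$. By convexity of the norm, the right derivative of $\varphi_k$ at $\lambda$ is at most

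$$\|r(b)+r'(b)d_k\|_p-\|r(b)\|_p\le-\Delta_k+C\lambda .$$

We may take $C\ge\sup\Delta_k$. The derivative is then at most $-\sigma\Delta_k$ for $\lambda\le\lambda^*=(1-\sigma)\Delta_k/C<1$. Thus (S1) gives $\lambda_k\ge\beta\lambda^*$, while (S2) and (S3) give $\varphi_k(\lambda_k)\le\varphi_k(\lambda^*)$. This proves the inequality.

If $a$ is not stationary, some $b\in E$ with $\|b-a\|<1$ satisfies $\|r(a)+r'(a)(b-a)\|_p<z(a)$. The same $b$ shows that $\Delta(\cdot,1)$ is bounded away from zero near $a$. ∎

**Proof of Lemma 3.2.** Let $u=r(a_k)$ and $v=u+r'(a_k)d_k$. Since $h=0$ is feasible, the optimality of $d_k$ gives $N'(v)(u-v)\ge0$. By (5.1), $\delta(a_k)=N(u)-N(v)\ge cB(u,v)$. On bounded sets $B(u,v)\ge c|u-v|^{\max(2,p)}$, and $|u-v|\ge c|d_k|$ by A.2. ∎

**Proof of Lemma 3.3.** We drop the index $k$ and write $a^+=a_{k+1}$. For (S1) it suffices to note that

$$\Phi(a)-\Phi(a^+)\ge z(a)^{p-1}\big(z(a)-z(a^+)\big)/p,\qquad \delta\le z(a)^{p-1}\Delta .$$

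For (S2) and (S3) put $\psi(t)=\Phi(a+td)$ and $g=-\psi'(0)$. Convexity of $N$ gives $g\ge\delta$. Both rules give $\psi'(\lambda)\le0$ and $\psi(\lambda)\le\psi(\tau\lambda)$ for $0\le\tau\le1$. Hence (2.2) follows, by taking a small fixed $\tau$, whenever

$$\psi(t)\le\psi(0)-\delta t+C\delta t^2\qquad(0\le t\le1). \tag{6.1}$$

*Case $p\le2$.* We have $\psi(t)\le\psi(0)-\delta t+Lt^2|d|^2$, so (6.1) follows from Lemma 3.2.

*Case $2<p\le3$.* The Hessian of $\Phi$ is Hölder continuous with exponent $p-2$. With $\kappa=\psi''(0)$ we get $|\psi''(t)-\kappa|\le C|d|^p\le C_1\delta$ on $[0,1]$. If $\kappa\le2C_1\delta$, then (6.1) holds. Otherwise $\kappa/2\le\psi''\le3\kappa/2$. Then $\psi'(\lambda)\le0$ implies $\kappa\lambda\le2g$, and

$$\psi(\lambda)\le\psi(\lambda/3)\le\psi(0)-g\lambda/3+\kappa\lambda^2/12\le\psi(0)-\delta\lambda/6 .$$

*Case $3<p\le4$, rule (S2).* The third derivative of $\Phi$ is Hölder continuous with exponent $p-3$. The quadratic Taylor polynomial $q$ of $\psi'$ at $0$ therefore satisfies $|\psi'(t)-q(t)|\le C|d|^pt^2\le C\delta t^2$. By the equivalence of norms on quadratic polynomials, $\int_0^t|q|\ge ct|q(0)|\ge ct\delta$. As $\psi'\le0$ on $[0,\lambda]$,

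$$\psi(0)-\psi(\lambda)\ge\int_0^{\tau\lambda}|\psi'|\ge(c\tau-C\tau^3)\lambda\delta .$$

A small fixed $\tau$ gives (2.2). ∎

**Proof of Theorem 3.1.** By Lemma 3.3 and Theorem 2.1, $\sum\lambda_k\sqrt{\delta(a_k)}<\infty$. For $p\le2$, Lemma 3.2 gives $\sum|a_{k+1}-a_k|<\infty$ at once.

Let $p>2$, and let $\Psi(u)=(|u_i|^{p/2}\operatorname{sgn}u_i)_i$. This is a locally Lipschitz homeomorphism of $\mathbb R^m$. For $0\le\lambda\le1$ the mean value theorem gives

$$|\Psi(u+\lambda(v-u))-\Psi(u)|\le\tfrac p2\,\lambda\sqrt{B(u,v)}.$$

Since $r(a_{k+1})=r(a_k)+\lambda_kr'(a_k)d_k+O(|a_{k+1}-a_k|^2)$, Lemma 3.2 yields

$$|\Psi(r(a_{k+1}))-\Psi(r(a_k))|\le C\lambda_k\sqrt{\delta(a_k)}+C|a_{k+1}-a_k|^2. \tag{6.2}$$

Because $p\le4$ and $(d_k)$ is bounded,

$$|a_{k+1}-a_k|^2\le C\lambda_k|d_k|^{p/2}\le C\lambda_k\sqrt{\delta(a_k)}.$$

Thus (6.2) is summable, $r(a_k)$ has a limit $r^*$, and $a_{k+1}-a_k\to0$.

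All accumulation points lie in $K\cap r^{-1}(r^*)$, which is finite by A.2. A bounded sequence with vanishing steps and finitely many accumulation points converges. In all cases the limit is stationary by Lemma 3.1. ∎

In the next two proofs we verify that $\varphi_k'\le-\sigma\Delta_k<0$ on $(0,1)$. All three rules then give $\lambda_k=1$. In all examples $r$ is injective, so the divergence of the bounded sequence $(a_k)$ implies that of $(F(a_k))$.

**Proof of Theorem 3.2(a).** Choose $\alpha>0$ with $1-12\alpha>\sigma(1+6\alpha)$. Let $0<x<\frac12$ and $0<y\le1$; negative $y$ is symmetric. Write $(x^+,y^+)=(x,y)+h$.

For $p=\infty$ take

$$r(x,y)=\big(1+x(1+\alpha y^2),\ 1-x,\ y\big).$$

The linearizations of $r_1,r_2,-r_3$ have the common value $1-x^+>0$ at

$$x^+=\frac{2\alpha xy(1+y)}{2+\alpha y^2+2\alpha xy},\qquad y^+=x^+-1 .$$

Their gradients $(1+\alpha y^2,2\alpha xy)$, $(-1,0)$, $(0,-1)$ positively span the plane. Hence this point is the unique solution of the subproblem.

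For $p=1$ take

$$r(x,y)=\big(1+\alpha xy^2,\ x(1+\alpha y^2),\ y+1,\ y-1\big).$$

Use $y^+$ and the linearization $s$ of $r_2$ as variables. The linearized norm is at least

$$1+\frac{\alpha y^2s+2\alpha xy(y^+-y)}{1+\alpha y^2}+|s|+2\max(1,|y^+|).$$

This bound has the unique minimizer $s=0$, $y^+=-1$. There it equals the linearized norm, whose value is $3-x^+$ with $x^+=2\alpha xy(1+y)/(1+\alpha y^2)$.

In both cases A.2 holds and $0<x^+\le4\alpha x$. For $0\le x\le\frac12$ and $|y|\le1$ we have $z=z^*+x(1+\alpha'y^2)$, with $(z^*,\alpha')=(1,\alpha)$ or $(3,2\alpha)$ respectively. The number $z^*$ is the global minimum of $z$. Consequently

$$\varphi'\le-(1-12\alpha)x,\qquad 0<\Delta\le(1+6\alpha)x,$$

and the full step is taken. The argument repeats at the new point. So $x_k\to0$ and $|y_k|\to1$, while the sign of $y_k$ alternates. ∎

**Proof of Theorem 3.2(b).** Since $p>4$, there are positive even integers $q,s$, with $q$ large, such that $\gamma=s/(p-2)$ satisfies

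$$\max\Big\{\frac{2q-2}{p},\frac{q-2}{4}\Big\}<\gamma\le\frac{q-2}{2}. \tag{6.3}$$

The parameters are $(x,w,\zeta)\in\mathbb R\times\mathbb R\times\mathbb C$. Put

$$P=x^q+\tfrac p4x^sw^2,\qquad T_\pm=1\pm\tanh x+P,\qquad r=\big(T_+^{1/p},\ T_-^{1/p},\ w,\ u(\zeta e^{iw^2})\big),$$

where $u(\omega)$ is the vector $(e^{\operatorname{Re}\omega},e^{\operatorname{Im}\omega},1)$ divided by its $\ell_p$-norm. The map $r$ is analytic on $\mathbb R^4$. The parameters can be recovered analytically from $r$, so $r$ is injective and A.2 holds. Moreover

$$z^p=3+2P+|w|^p .$$

In the subproblem, use $d_x$, $d_w$ and the differential of $\zeta e^{iw^2}$ as variables. The last three components of $r$ then separate from the first three. As $\|u\|_p\equiv1$ and the norm is strictly convex, the optimal differential is zero. This means

$$d_\zeta=-2iw\,d_w\,\zeta . \tag{6.4}$$

For the first three components put

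$$\xi_\pm=\frac{\pm d_x\operatorname{sech}^2x+P_xd_x+P_wd_w}{pT_\pm},\qquad \mu_\pm=(1+\xi_\pm)^{p-1},\qquad w^+=w+d_w .$$

The unique solution $(d_x,d_w)$ depends continuously on $(x,w)$ and vanishes at the origin. Thus $\mu_\pm\to1$ as $(x,w)\to0$. Near the origin the optimality conditions read

$$(\mu_+-\mu_-)\operatorname{sech}^2x+(\mu_++\mu_-)P_x=0,\qquad (\mu_++\mu_-)P_w+p|w^+|^{p-2}w^+=0 .$$

Consider the open region $0<x<\bar x$, $\frac12<|w|/x^\gamma<2$, $\zeta\neq0$. The following estimates hold uniformly there as $x\to0$. By the second condition, $w^+$ has the opposite sign to $w$, and

$$|w^+|/x^\gamma=(1+o(1))\,(|w|/x^\gamma)^{1/(p-1)} .$$

Hence $P_wd_w=O(x^{p\gamma})=o(x^{2q-2})$. Also $P_x=(q+o(1))x^{q-1}$ and

$$\xi_+-\xi_-=(2/p+o(1))d_x+O(x^{p\gamma}).$$

The first condition now gives $d_x=-(\kappa+o(1))x^{q-1}$ with $\kappa=pq/(p-1)$. For small $\bar x$ the full step therefore stays in the region.

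Uniformly along the search segment,

$$\frac{d}{d\lambda}z^p=-(2q\kappa+o(1))\,x^{2q-2}.$$

So $\varphi'(\lambda)=(1+o(1))\varphi'(0)<0$. Convexity of the linearized norm gives $\varphi'(0)\le-\Delta<0$. Hence the full step is taken if $\bar x$ is small.

It follows that $x_k\asymp k^{-1/(q-2)}$. By (6.4), $\zeta_{k+1}=(1+i\tau_k)\zeta_k$ with

$$\tau_k=-2w_k(w_{k+1}-w_k)\asymp x_k^{2\gamma}\asymp k^{-2\gamma/(q-2)} .$$

By (6.3), $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$. Thus $|\zeta_k|$ has a finite positive limit, while $\arg\zeta_k$ increases to infinity in steps tending to zero. The accumulation points form a circle in the plane $x=w=0$, where $z$ is minimal. ∎

**Proof of Theorem 3.2(c).** The iterates will jump around a small triangle, crossing a cubic ridge of the objective at every step. A chain of coupled angles converts this motion into a slow rotation of a circle of fixed radius.

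*Step 1: the problem.* For an integer $J\ge2$ put

$$\mu_j=2^{J-j+1}-2\quad(0\le j\le J),\qquad \nu_j=\tfrac12(\mu_{j-1}+\mu_j)+1\quad(1\le j\le J),$$

and let $M=\mu_0$ and $g=M+2J+1$. Then $\mu_J=0$, $\mu_{j-1}=2\mu_j+2$ and $3\nu_j\ge2\mu_{j-1}$. Since $p>3$, for large $J$ there is an integer $s$ with

$$ps\ge2M,\qquad 2g+3s<4M. \tag{6.5}$$

Fix such $J$ and $s$. In particular $3s<2M$ and $M<g<2M-1$.

A *state* is $\xi=(x,\kappa,\theta_1,\dots,\theta_J)$ with $0\le x\le\frac12$, $\kappa\in\mathbb Z/3\mathbb Z$ and $\theta_j\in\mathbb R/2\pi\mathbb Z$. Set $\theta_0=2\pi\kappa/3$. Let $b(\xi)$ be the real vector formed from

$$x,\qquad X_j=x^{\mu_j}e^{i\theta_j}\ (0\le j\le J),\qquad Y_j^\pm=x^{\nu_j}e^{i(\theta_{j-1}\pm\theta_j)}\ (1\le j\le J),\qquad w=x^s\mathbf e_\kappa\in\mathbb R^3,$$

where $\mathbf e_0,\mathbf e_1,\mathbf e_2$ are the unit vectors. Regarding these coordinates as independent variables $b$, define

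$$Q(b)=x^2-|X_0|^2+\sum_{j=1}^J\big(|X_j|^2+|Y_j^-|^2-|Y_j^+|^2\big),\qquad H(b)=w_0w_1^2+w_1w_2^2+w_2w_0^2 .$$

With one more real parameter $y$ and a small $\varepsilon>0$, let

$$r(y,b)=\big(y+\varepsilon H(b)-\varepsilon Q(b),\ \varepsilon b\big).$$

This is a cubic polynomial diffeomorphism. Put

$$\rho(\xi)=\big(1+p\varepsilon x^{g+1}-\varepsilon^p\|b(\xi)\|_p^p\big)^{1/p},\qquad a(\xi)=\big(\rho(\xi)+\varepsilon Q(b(\xi)),\ b(\xi)\big),$$

and let $E$ be the convex hull of all $a(\xi)$. By Carathéodory's theorem $E$ is compact and tame, and it is semialgebraic for rational $p$. Since $H(b(\xi))=0$,

$$r(a(\xi))=(\rho(\xi),\varepsilon b(\xi)),\qquad \Phi(a(\xi))=1/p+\varepsilon x^{g+1}. \tag{6.6}$$

On $E$, the first component of $r$ and of its linearizations is $1+O(\varepsilon)$. We take $\varepsilon$ so small that these numbers are positive and their $(p-1)$th powers lie in $[\frac12,2]$. The constants in Steps 1–3 do not depend on $\varepsilon$.

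For two states let

$$D(\xi,\xi')^2=(x'-x)^2+\sum_{j=0}^J|X_j'-X_j|^2 .$$

We claim that

$$B(b(\xi),b(\xi'))\le CD^2,\qquad |N(b(\xi))-N(b(\xi'))|+|\rho(\xi)-\rho(\xi')|\le CD. \tag{6.7}$$

Indeed, suppose $x'\le x$ and write $e_j=|e^{i\theta_j'}-e^{i\theta_j}|$. Then $x^{\mu_j}e_j\le CD$. The contribution of $Y_j^\pm$ to $\sqrt B$ is at most $C|x'-x|+Cx^{p\nu_j/2}(e_{j-1}+e_j)$, and that of $w$ is at most $C|x'-x|+Cx^{ps/2}e_0$. Both are $O(D)$, because $p\nu_j\ge2\mu_{j-1}$ and $ps\ge2M$. The other coordinates clearly contribute $O(D)$. The second estimate follows from $|N(b)-N(b')|\le C\sqrt{B(b,b')}$, which holds on bounded sets.

*Step 2: the subproblem restricted to states.* Fix $\xi$ with $x>0$ small and let $a=a(\xi)$. All $o(1)$ terms refer to $x\to0$ and are uniform in the other coordinates of $\xi$. For a second state $\xi'$ put $t=\sqrt{xx'}$ and $\omega_j=\theta_j'-\theta_j\in(-\pi,\pi]$.

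The gradient of $H$ at $b(\xi)$ is $x^{2s}\mathbf e_{\kappa-1}$. Hence the linearized error at $a(\xi')$ is

$$v(\xi')=r(a)+r'(a)(a(\xi')-a)=\big(\rho(\xi')+\varepsilon\chi(\xi'),\ \varepsilon b(\xi')\big),$$

where

$$\chi(\xi')=Q(b(\xi')-b(\xi))+\begin{cases}x^{2s}x'^s,&\kappa'=\kappa-1,\\0,&\text{otherwise.}\end{cases}$$

Direct computation gives

$$\begin{aligned}Q(b(\xi')-b(\xi))&=D^2-2|X_0'-X_0|^2-4\sum_{j=1}^Jt^{2\nu_j}\sin\omega_{j-1}\sin\omega_j,\\ |X_j'-X_j|^2&=(x'^{\mu_j}-x^{\mu_j})^2+2t^{2\mu_j}(1-\cos\omega_j).\end{aligned} \tag{6.8}$$

By (6.6), $N(v(\xi'))=\Phi(a)+\varepsilon G(\xi')$ with

$$G=x'^{g+1}-x^{g+1}+\Gamma\chi,\qquad \Gamma=\int_0^1\big(\rho(\xi')+\tau\varepsilon\chi\big)^{p-1}d\tau\in[\tfrac12,2].$$

Since $t^{\mu_j}|\sin\omega_j|\le|X_j'-X_j|$, the sum in (6.8) has modulus at most $t^2D^2$. Since $M\ge6$, we also have $|X_0'-X_0|\le2x^M+|x'-x|/4$. For small $x$ it follows that $\chi\ge\frac12D^2-16x^{2M}$. By convexity, $x'^{g+1}-x^{g+1}\ge-(g+1)x^gD\ge-x^MD$. Therefore

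$$G(\xi')\ge D(\xi,\xi')^2/8\qquad\text{if } D(\xi,\xi')\ge24x^M. \tag{6.9}$$

The remaining states are covered, for each value of $\kappa'$, by the coordinates

$$x'=x+x^M\eta_0,\qquad \omega_j=x^{M-\mu_j}\eta_j\ (1\le j\le J),\qquad |\eta|\le25 .$$

The function $\rho$ is $C^2$ in the continuous variables. Together with (6.7) and (6.8), this shows that $\Gamma=\Gamma_0+o(1)$, where $\Gamma_0=\rho(\xi)^{p-1}$, and that

$$x^{-2M}G=\begin{cases}\Gamma_0(|\eta|^2-3)+o(1),&\kappa'=\kappa+1,\\ \Gamma_0|\eta|^2+o(1),&\kappa'=\kappa.\end{cases}$$

Here the remainders tend to zero in the $C^2$-norm with respect to $\eta$. For $\kappa'=\kappa-1$ we have $x^{-2M}G\to+\infty$ uniformly, since $3s<2M$.

Thus $G$ has a unique minimizer $\xi^+$. It satisfies $\kappa^+=\kappa+1$, $\eta^+=o(1)$, $G(\xi^+)<0$ and $D(\xi,\xi^+)\le2x^M$. Moreover

$$G(\xi')-G(\xi^+)\ge cD(\xi',\xi^+)^2\qquad\text{for all states }\xi'. \tag{6.10}$$

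For $|\eta|\le25$ and $\kappa'=\kappa+1$ this follows from strong convexity, since $D(\xi',\xi^+)\le Cx^M|\eta-\eta^+|$. For $|\eta|\le25$ and the other values of $\kappa'$, the left side is at least $x^{2M}$ and $D=O(x^M)$. For all other states it follows from (6.9) and the triangle inequality.

*Step 3: the subproblem on $E$.* Write $v'=v(\xi')$, $v^+=v(\xi^+)$, $D=D(\xi',\xi^+)$ and $e=G(\xi')-G(\xi^+)$. Then $e$ is bounded and $N(v')-N(v^+)=\varepsilon e$. By (6.7), the first components of $v'$ and $v^+$ therefore differ by at most $C(\varepsilon e+\varepsilon^pD)$. With (6.7) and (6.10) we obtain

$$B(v',v^+)\le C(\varepsilon^2e^2+\varepsilon^pD^2)\le C\varepsilon^2e .$$

Now (5.1) gives

$$N'(v^+)(v'-v^+)\ge\varepsilon e-C\varepsilon^2e\ge0$$

for small $\varepsilon$, which we fix from here on. The linearized errors on $E$ form the convex hull of the $v(\xi')$. Hence $d=a(\xi^+)-a$ solves the subproblem, and it is the only solution by strict convexity. The point $a$ is not stationary, since $G(\xi^+)<0$.

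*Step 4: the size of the move.* Let $\partial$ denote the derivative with respect to $x'$ or some $\theta_j'$, $j\ge1$. We have

$$N(v(\xi'))=1/p+\varepsilon x'^{g+1}+\big((\rho+\varepsilon\chi)^p-\rho^p\big)/p .$$

Its derivatives vanish at $\xi^+$, where $\chi=O(x^{2M})$. So at $\xi^+$

$$\partial(x'^{g+1})+(\rho+\varepsilon\chi)^{p-1}\partial\chi=O(x^{2M}). \tag{6.11}$$

By (6.8), $\partial\chi/\partial x'=(2+o(1))(x^+-x)+O(x^{2M-1})$ there. As $g<2M-1$, we get

$$x-x^+\asymp x^g. \tag{6.12}$$

For the angles put $q_j=t^{\mu_j-M-2j}\sin\omega_j$, evaluated at $\xi^+$, and $q_{J+1}=0$. Then $q_0=\sqrt3/2$, and (6.8) and (6.11) give

$$q_j=2\cos\omega_j\,(q_{j-1}+t^4q_{j+1})+O(x^{M-\mu_j-2j})\qquad(1\le j\le J).$$

Here $\mu_j+2j\le\mu_1+2<M$ and $\cos\omega_j\to1$. The matrix of this linear system for $q_1,\dots,q_J$ tends to a unit triangular matrix. Hence $q_j\to2^jq_0$, and in particular

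$$\omega_J\asymp x^{M+2J}=x^{g-1}. \tag{6.13}$$

*Step 5: the line search.* Let $a^+=a(\xi^+)$. The vector $r(a+\lambda d)$ differs from $u_\lambda=(1-\lambda)r(a)+\lambda r(a^+)$ only in its first component, which is increased by

$$\varepsilon\lambda(1-\lambda)\big(\chi(\xi^+)+\lambda x^s(x^+)^{2s}\big).$$

This changes $N$ by the same amount times a factor in $[\frac12,2]$. By (6.7), the second derivative of $\lambda\mapsto N(u_\lambda)$ is at most $(p-1)B(r(a),r(a^+))\le Cx^{2M}$. By (6.6) and (6.12), $\Phi(a)-\Phi(a^+)\ge cx^{2g}$. Altogether

$$\Phi(a+\lambda d)-\Phi(a^+)\ge(1-\lambda)\big(cx^{2g}-C\lambda x^{2M}+c\lambda^2x^{3s}\big).$$

Since $2g+3s<4M$, the quadratic in the last bracket has negative discriminant for small $x$. So $\lambda=1$ is the unique minimizer on $[0,1]$.

Starting from a state with small $x>0$, the method with (S3) thus generates points $a(\xi_k)$ indefinitely. By (6.12), $x_k\asymp k^{-1/(g-1)}$. By (6.13), the increments of $\theta_J$ are positive and of exact order $1/k$. Hence the coordinate $X_J=e^{i\theta_J}$ accumulates at every point of the unit circle. ∎

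**Proof of Theorem 3.3.** Let $z^*=\lim z(a_k)$, $V_k=z(a_k)-z^*>0$ and $\kappa=\gamma/3$. Since $K$ is convex, $z$ takes the value $z^*+V$ on $K$ for all small $V>0$. Put

$$s(V)=\inf\{\Delta(a,V^\kappa)/V^\kappa\mid a\in K,\ z(a)=z^*+V\}.$$

We first show that, for some $\theta\in[\frac12,1)$ and all small $V$,

$$s(V)\ge cV^\theta. \tag{6.14}$$

By concavity in $l$, a change of the norm $\|\cdot\|$ alters $\Delta$ only by bounded factors. So for (6.14) we may use the Euclidean norm, and $s$ is then tame.

Write $z=\max_if_i$, where the $f_i$ are the scalar products of $r$ with the vertices of the dual unit ball. Write $E=\{a\mid u_j(a)\ge0\text{ for all }j\}$ with finitely many affine $u_j$. By the minimax theorem,

$$\Delta(a,l)=\inf\Big\{\sum_i\mu_i(z-f_i)(a)+\sum_j\nu_ju_j(a)+l\,|y|\Big\},\qquad y=\sum_i\mu_i\nabla f_i(a)-\sum_j\nu_j\nabla u_j,$$

the infimum being taken over $\mu_i,\nu_j\ge0$ with $\sum\mu_i=1$. Theorem 5.1(ii) provides tame functions $a(V)\in K$, $\mu(V)$, $\nu(V)$ with $z(a(V))=z^*+V$ and

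$$\sum_i\mu_i(z-f_i)+\sum_j\nu_ju_j+V^\kappa|y|\le V^\kappa(s(V)+V).$$

Apply Theorem 5.1(iii) to the coordinates of $a(V)-a(0+)$. This gives $|da/dV|\le CV^{\kappa'-1}$ for some $0<\kappa'\le\min(\kappa,\frac12)$. Apply it also to each of the nonnegative functions $\psi=(z-f_i)(a(V))$ and $\psi=u_j(a(V))$. This gives $|d\psi/dV|\le C\psi/V$. Differentiation of $z(a(V))=z^*+V$ now yields

$$1=y\cdot\frac{da}{dV}+\sum_i\mu_i\frac{d(z-f_i)}{dV}+\sum_j\nu_j\frac{du_j}{dV}\le C(s(V)+V)V^{\kappa'-1}.$$

This proves (6.14) with $\theta=1-\kappa'$.

Let $k$ be large, and recall that $\Delta(a,l)/l$ is nonincreasing in $l$. If $\Delta(a_k,1)\le\sqrt{V_k}$, then $l_k\le V_k^\kappa$, and so $\Delta_k/l_k\ge s(V_k)$. Otherwise, the $l_k$ being bounded,

$$\Delta_k/l_k\ge\Delta(a_k,1)/\max(1,l_k)\ge c\sqrt{V_k}.$$

In both cases (S1) gives

$$V_k-V_{k+1}\ge\sigma\lambda_k\Delta_k\ge cV_k^\theta\,|a_{k+1}-a_k| .$$

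Hence $|a_{k+1}-a_k|\le C(V_k^{1-\theta}-V_{k+1}^{1-\theta})$, which is summable.

Finally, $\Delta_k\ge\min(1,l_k)\Delta(a_k,1)$, and $\Delta_k\to0$ by Lemma 3.1. By the choice of $l_k$ this forces $\Delta(a_k,1)\to0$, so the limit is stationary. ∎
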